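# Beyond the Midpoint Scenario: an Approximation Scheme for Generalized Minimax Regret with Few Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0-1 problems whose costs are described by a belief function with explicitly listed focal sets, each a Cartesian product of intervals. Vu, Afifi, Lefèvre and Pichon showed that a midpoint scenario approximates Yager's generalized minimax regret within a factor 2. We ask whether this factor is needed for problems, such as selection, that are easy with one focal set. If the linear relaxation is integral and the constraint matrix has $\tau$ distinct columns, we obtain the factor $1+\varepsilon$ deterministically, in time $(2\tau)^{O(\tau/\varepsilon^2)}$ times a polynomial. This covers any fixed number of totally unimodular constraints and any number of focal sets. Conversely, selection ($\tau=1$) is strongly NP-hard even for nested focal sets, and the exponent $1/\varepsilon^2$ is optimal for it under the Gap Exponential Time Hypothesis. Unless P = NP, neither integrality nor the bound on $\tau$ can be dropped.

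**Keywords:** Minimax regret · Belief functions · Approximation schemes · Selection problem.

## 1 Introduction

When costs are only known to lie in intervals, a common goal is to find a solution whose largest regret is minimum. This is NP-hard for most combinatorial problems [1], and the general-purpose remedy is to optimize under the midpoint scenario, which loses at most a factor 2 [9,17]. The best-known exception is the selection problem, in which $p$ items must be chosen out of $n$. Its minimax regret version is solvable in polynomial time [5,8].

Vu, Afifi, Lefèvre and Pichon [23] replaced the single box of intervals by a belief function whose focal sets are boxes. They minimized the expected maximal regret of Yager [24] and proved that a midpoint scenario still gives the factor 2. This raises a question that is specific to their model: if a problem is easy for one box, what does it cost to pass to many boxes? The problem might remain easy, or the factor 2 might become unavoidable. To our knowledge, 2 is the best guarantee available in this model, even for selection.

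We show that the answer for selection lies strictly in between. The problem becomes strongly NP-hard, but it can be approximated within $1+\varepsilon$ in time $2^{O(1/\varepsilon^2)}$ times a polynomial. Under the Gap Exponential Time Hypothesis (Gap-ETH), this exponent is optimal up to a constant factor. The algorithm extends to every 0-1 problem with an integral linear relaxation and a bounded number of distinct constraint columns. It solves the deterministic problem for a list of cost vectors, where the midpoint method uses just one. Its analysis rests on the fact that regret bounds how far the dual prices can move within a focal set.

The closest earlier work, apart from [23], is that of Chassein and Goerigk [6]. They average the maximal regret over the proportional boxes $\prod_i[(1-\theta)\hat c_i,(1+\theta)\hat c_i]$ and show that selection remains polynomial in this special case. Kasperski and Zieliński [18] recently gave constant inapproximability bounds for a single box, in particular for spanning trees, so some restriction on the constraints is necessary. We borrow several tools. Dualizing the inner problem is standard in minimax regret [1,6]. Approximating an average by a few sampled terms is Maurey's method [21]. Enumerating the unknown labels of a sample comes from approximation schemes for dense problems and segmentation [3,4,16]. Our lower bound for selection is related to Feige's reduction from maximum cut to hypercube segmentation [12].

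Section 2 fixes the uncertainty model. Section 3 states the problem and writes regret as a duality gap. The approximation scheme is given in Section 4 and the lower bounds for selection in Section 5. Section 6 shows that both hypotheses of the scheme are needed, and Section 7 concludes.

## 2 Belief functions with box focal sets

A mass function $m$ on $\mathbb R^n$ assigns positive masses $m_r=m(F_r)$, summing to 1, to finitely many focal sets $F_1,\dots,F_K$. It induces the belief function $Bel(A)=\sum_{r:F_r\subseteq A}m_r$ [22]. As in [23, Section 5], every focal set is a box,
$$F_r=\prod_{i=1}^n\,[l_i^r,u_i^r].$$
The masses and endpoints are rational and are listed in the input. A box may be listed several times, in which case its masses add up. Nested focal sets $F_1\subset\dots\subset F_K$ correspond to a possibility distribution.

## 3 Problem Formulation

Let $M$ be a rational $q\times n$ matrix and $b$ a rational vector. We consider
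$$\min\{c^Tx: x\in\mathcal X\},\qquad \mathcal X=\{x\in\{0,1\}^n: Mx\le b\}\ne\emptyset. \tag{P}$$
We identify a solution with the set of its nonzero coordinates. We write $x\triangle x'$ for the symmetric difference, and $a^+=\max(a,0)$. The symbol $\mathrm{poly}$ denotes a polynomial in the input length whose degree is an absolute constant.

### 3.1 The generalized minimax regret criterion

Let $val^*(c)$ be the optimal value of (P). The regret of $x$ under $c$ is $R(x,c)=c^Tx-val^*(c)$, and its maximal regret on $F_r$ is $R_r(x)=\max_{c\in F_r}R(x,c)$. The problem of [23] is
$$\mathrm{OPT}:=\min_{x\in\mathcal X}\overline R(x),\qquad \overline R(x):=\sum_{r=1}^K m_rR_r(x). \tag{GMR}$$
The case $K=1$ is the classical interval problem, denoted (MR).

Throughout, $y$ is an optimal solution of (P) under the midpoint scenario $\sum_r m_r(l^r+u^r)/2$. By [23, Proposition 2],
$$\overline R(y)\le 2\,\mathrm{OPT}. \tag{1}$$
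Equality can occur for selection. If one item is chosen among three with intervals $[0,2]$, $[0,2]$ and $[1,1]$, then all midpoints are equal, while the maximal regrets are 2, 2 and 1.

Let $c^{r,x}\in F_r$ have coordinate $u_i^r$ if $x_i=1$ and $l_i^r$ otherwise. For every $z\in\mathcal X$, this scenario maximizes $c^T(x-z)$ over $F_r$. Hence
$$R_r(x)=R(x,c^{r,x}). \tag{2}$$
In particular, $\overline R(x)$ can be evaluated by solving (P) $K$ times.

### 3.2 Regret as a duality gap

**Assumption 1.** *All vertices of the polytope $\{x\in[0,1]^n: Mx\le b\}$ are integral.*

For a multiplier $\lambda\in\mathbb R^q_{\ge0}$, we call $t_i=t_i(\lambda):=-(M^T\lambda)_i$ the *price* of item $i$. Under Assumption 1, linear programming duality gives
$$val^*(c)=\max_{\lambda\ge0}\Big(-\lambda^Tb-\sum_i(t_i-c_i)^+\Big).$$
A maximizer is said to be *optimal for $c$*. For $x\in\mathcal X$, the duality gap is
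$$\begin{aligned}\Gamma(x,c,\lambda)&:=c^Tx+\lambda^Tb+\sum_i(t_i-c_i)^+\\&=\lambda^T(b-Mx)+\sum_{i\in x}(c_i-t_i)^++\sum_{i\notin x}(t_i-c_i)^+.\end{aligned} \tag{3}$$
All terms on the second line are nonnegative. Moreover, $R(x,c)\le\Gamma(x,c,\lambda)$, with equality if $\lambda$ is optimal for $c$. By (2), $R_r(x)=\min_{\lambda\ge0}\psi_r(x,\lambda)$, where
$$\psi_r(x,\lambda):=\lambda^T(b-Mx)+\sum_i\Big(x_i(u_i^r-t_i)^++(1-x_i)(t_i-l_i^r)^+\Big). \tag{4}$$
The minimum is attained at every multiplier that is optimal for $c^{r,x}$.

For fixed $\lambda$, the function $\psi_r$ is affine in $x$. The coefficient of $x_i$ is
$$g_i^r(\lambda):=t_i+(u_i^r-t_i)^+-(t_i-l_i^r)^+=u_i^r-\int_{-\infty}^{t_i}\mathbf 1[\,l_i^r\le\theta<u_i^r\,]\,d\theta. \tag{5}$$

## 4 When $M$ has few distinct columns

In this section Assumption 1 holds, and $\tau$ is the number of distinct columns of $M$. The bounds $0\le x_i\le1$ are not counted as rows of $M$. Our main result is the following.

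**Proposition 1.** *Under Assumption 1, there is a deterministic algorithm that, given $\varepsilon\in(0,1]$, finds $x\in\mathcal X$ with $\overline R(x)\le(1+\varepsilon)\mathrm{OPT}$ in time $(2\tau)^{O(\tau/\varepsilon^2)}\,\mathrm{poly}$.*

*Remark 1.* If $M$ is totally unimodular and $b$ is integral, then Assumption 1 holds, and $\tau\le q^2+q+1$ by Heller's theorem [15]. For fixed $q$, the running time is thus $2^{O(1/\varepsilon^2)}\,\mathrm{poly}$. Examples are selection, selection with lower and upper quotas on a fixed number of disjoint groups, and unit-capacity minimum cost flow in multigraphs with a fixed number of nodes.

Items with the same column form a *class*. All items of a class $C$ have the same price, written $t_C(\lambda)$. Variables that are constant on $\mathcal X$ can be found by linear programming and removed, which preserves all regrets and Assumption 1. We therefore assume that there are none.

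The proof needs two estimates. The first compares the coefficient vectors (5) belonging to two solutions.

**Lemma 1.** *Let $x,x'\in\mathcal X$, and let $\lambda$ and $\lambda'$ be optimal for $c^{r,x}$ and $c^{r,x'}$, respectively. Then*
$$\|g^r(\lambda)-g^r(\lambda')\|_1\le2\big(R_r(x)+R_r(x')\big).$$

*Proof.* Let $t$ and $t'$ be the two price vectors. By (5), $|g_i^r(\lambda)-g_i^r(\lambda')|$ is the length of the part of $[l_i^r,u_i^r]$ lying between $t_i$ and $t_i'$.

If $x_i=x_i'=1$, this length is at most $(u_i^r-t_i)^++(u_i^r-t_i')^+$. If $x_i=x_i'=0$, it is at most $(t_i-l_i^r)^++(t_i'-l_i^r)^+$. By (4), all these items together contribute at most $R_r(x)+R_r(x')$.

The remaining items contribute at most $\sum_{i\in x\triangle x'}(u_i^r-l_i^r)$. Comparing $x$ with $x'$ under $c^{r,x}$ gives
$$R_r(x)\ge\sum_{i\in x\setminus x'}u_i^r-\sum_{i\in x'\setminus x}l_i^r.$$
Adding the symmetric inequality bounds this second contribution by $R_r(x)+R_r(x')$ as well. □

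The second estimate confines the prices to computable intervals. Let $\check c^{\,r}\in F_r$ be the scenario most favorable to $y$, with coordinate $l_i^r$ if $y_i=1$ and $u_i^r$ otherwise. Define
$$\Lambda_r:=\{\lambda\ge0:\Gamma(y,\check c^{\,r},\lambda)\le R_r(y)\},\qquad I_{r,C}:=\{t_C(\lambda):\lambda\in\Lambda_r\}.$$

**Lemma 2.** *The set $\Lambda_r$ contains every multiplier that is optimal for some $c\in F_r$. For all $\lambda,\lambda'\in\Lambda_r$ and $x,x'\in\mathcal X$,*
$$\sum_{i\in x\triangle x'}|t_i(\lambda)-t_i(\lambda')|\le2\big(2R_r(y)+R_r(x)+R_r(x')\big). \tag{6}$$

*Proof.* If $\lambda$ is optimal for $c\in F_r$, a termwise comparison in (3) gives
$$\Gamma(y,\check c^{\,r},\lambda)\le\Gamma(y,c,\lambda)=R(y,c)\le R_r(y).$$
This proves the first claim. Now let $\lambda\in\Lambda_r$. The first line of (3) gives
$$\Gamma(x,\check c^{\,r},\lambda)=\Gamma(y,\check c^{\,r},\lambda)+(\check c^{\,r})^T(x-y)\le R_r(y)+R_r(x),$$
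and likewise for $x'$. If $i\in x\triangle x'$, one of these two gaps contains the term $(\check c^{\,r}_i-t_i)^+$ and the other contains $(t_i-\check c^{\,r}_i)^+$. Hence
$$\sum_{i\in x\triangle x'}|t_i(\lambda)-\check c^{\,r}_i|\le2R_r(y)+R_r(x)+R_r(x').$$
The same bound holds for $\lambda'$, and the triangle inequality gives (6). □

No variable is constant on $\mathcal X$, so (6) shows that each $I_{r,C}$ is bounded. After introducing a variable for each positive part in (3), the set $\Lambda_r$ is described by linear inequalities. Thus $I_{r,C}$ is a closed interval whose endpoints are found by two linear programs.

We now construct the list of cost vectors. For each $r$, compute a multiplier $\lambda^r$ that is optimal for $c^{r,y}$. With $|I_{r,C}|$ denoting length, put
$$c^0:=\sum_rm_r\,g^r(\lambda^r),\qquad L_C:=\sum_rm_r|I_{r,C}|.$$
From now on, sums over $C$ range over the classes with $L_C>0$.

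For each such class, cut $[0,1)$ into consecutive half-open pieces of lengths $m_r|I_{r,C}|/L_C$. Map the $r$-th piece increasingly and affinely onto $I_{r,C}$ without its right endpoint. Each $\omega\in[0,1)$ then determines a pair $(r,\theta)$ with $\theta\in I_{r,C}$. Define $a^C(\omega)\in\{0,1\}^n$ by
$$a_i^C(\omega)=1\iff i\in C\ \text{ and }\ l_i^r\le\theta<u_i^r.$$
This is a step function of $\omega$ with at most $K(2|C|+1)$ steps and rational breakpoints.

Let $h=\lceil504/\varepsilon^2\rceil$. For $(\xi,\zeta)\in[0,1)^2$ and $1\le j\le h\tau$, let $\omega_j$ be the fractional part of $\xi+j\zeta$. Consider the lines $\xi+j\zeta=\beta+z$, where $1\le j\le h\tau$, $z\in\{0,\dots,j\}$, and $\beta$ is 0 or a breakpoint of some $a^C$. These $O(Kn\,h^2\tau^2)$ lines cut the unit square into open cells, on each of which all the vectors $a^C(\omega_j)$ are constant. The number of cells is at most quadratic in the number of lines, and they can be enumerated in time polynomial in $h\tau$ and the input length.

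**Algorithm.** Enumerate all cells, all integers $k_C\in\{1,\dots,h\tau\}$, and all signs $s_{C,j}\in\{-1,0,1\}$, $1\le j\le k_C$, of which at most $6h\tau$ in total are nonzero. For each choice, solve (P) under
$$\hat c=c^0+\sum_C\frac{L_C}{k_C}\sum_{j=1}^{k_C}s_{C,j}\,a^C(\omega_j). \tag{7}$$
Among the resulting solutions and $y$, return one with the smallest value of $\overline R$.

*Proof (Proof of Proposition 1).* There are at most $(h\tau)^\tau$ choices of the integers $k_C$. For each of them, the number of sign patterns is at most
$$\sum_{j\le6h\tau}\binom{h\tau^2}{j}2^j\le\tau^{6h\tau}(1+2/\tau)^{h\tau^2}\le\tau^{6h\tau}e^{2h\tau}.$$
Since (P) is solvable by linear programming, the running time follows. If $\mathrm{OPT}=0$, then $y$ is optimal by (1). So assume $\mathrm{OPT}>0$.

*An ideal cost vector.* Let $x^*$ be optimal for (GMR), let $\mu^r$ be optimal for $c^{r,x^*}$, and put $c^*:=\sum_rm_r\,g^r(\mu^r)$. By (4) and (5), every $x\in\mathcal X$ satisfies
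$$\overline R(x)\le\sum_rm_r\psi_r(x,\mu^r)=\mathrm{OPT}+(c^*)^T(x-x^*). \tag{8}$$
We show that one of the vectors (7) is close enough to $c^*$.

By Lemma 2, both $t_C(\lambda^r)$ and $t_C(\mu^r)$ lie in $I_{r,C}$. In particular, $c^*$ and $c^0$ agree on the classes with $L_C=0$. For any other class, and for $\omega$ corresponding to $(r,\theta)$, define
$$s_C(\omega)=\begin{cases}1&\text{if }t_C(\mu^r)\le\theta<t_C(\lambda^r),\\-1&\text{if }t_C(\lambda^r)\le\theta<t_C(\mu^r),\\0&\text{otherwise.}\end{cases}$$
For $i\in C$, formula (5) gives
$$\begin{aligned}L_C\int_0^1s_C(\omega)\,a_i^C(\omega)\,d\omega&=c_i^*-c_i^0,\\ L_C\int_0^1|s_C(\omega)|\,a_i^C(\omega)\,d\omega&=\sum_rm_r\,|g_i^r(\mu^r)-g_i^r(\lambda^r)|.\end{aligned} \tag{9}$$

*Weights.* Put
$$\Delta_C:=\sum_rm_r|t_C(\mu^r)-t_C(\lambda^r)|=L_C\int_0^1|s_C(\omega)|\,d\omega,\qquad w_C:=\Delta_C+\frac{L_C}{\tau}.$$
For $x\in\mathcal X$, let $d_C(x)=|C\cap(x\triangle x^*)|$. Apply (6) to $\mu^r$ and $\lambda^r$, sum over $r$ with weights $m_r$, and use (1). This gives
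$$\sum_C\Delta_Cd_C(x)\le2\big(5\,\mathrm{OPT}+\overline R(x)\big).$$
If we apply (6) instead to multipliers attaining the two endpoints of $I_{r,C}$, we get the same upper bound on $L_Cd_C(x)$ for each single class. Therefore
$$\sum_Cw_Cd_C(x)\le4\big(5\,\mathrm{OPT}+\overline R(x)\big)\qquad\forall x\in\mathcal X. \tag{10}$$

*Sampling.* Take $k_C=\lceil hL_C/w_C\rceil$, which lies in $\{1,\dots,h\tau\}$. Draw $(\xi,\zeta)$ uniformly from the unit square, and let $\hat c$ be given by (7) with $s_{C,j}=s_C(\omega_j)$.

The points $\omega_j$ are uniform and pairwise independent, as in two-point sampling [7]. Indeed, $\omega_j$ is uniform and independent of $\zeta$. For $j'\ne j$, the difference $\omega_{j'}-\omega_j$ equals $(j'-j)\zeta$ modulo 1, which is uniform.

By the first line of (9), $\mathbb E\hat c=c^*$. By pairwise independence and the second line of (9), each $i\in C$ satisfies
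$$\mathbb E(\hat c_i-c_i^*)^2\le\frac{L_C^2}{k_C}\int_0^1|s_C(\omega)|\,a_i^C(\omega)\,d\omega\le\frac{w_C}{h}\sum_rm_r|g_i^r(\mu^r)-g_i^r(\lambda^r)|.$$
Let $\mathcal E:=\sum_Cw_C^{-1}\sum_{i\in C}(\hat c_i-c_i^*)^2$. Lemma 1 and (1) yield
$$\mathbb E\,\mathcal E\le\frac2h\big(\overline R(x^*)+\overline R(y)\big)\le\frac{6\,\mathrm{OPT}}h.$$
The expected number of nonzero signs is $\sum_Ck_C\Delta_C/L_C\le\tau(h+1)\le2h\tau$.

By Markov's inequality, with probability at least $1/3$ we have both $\mathcal E\le18\,\mathrm{OPT}/h$ and at most $6h\tau$ nonzero signs. An event of positive probability meets some open cell. Hence the algorithm tries a vector $\hat c$ with $\mathcal E\le18\,\mathrm{OPT}/h$.

*The guarantee.* Let $\hat x$ be the solution computed for this vector, and write $\overline R(\hat x)=(1+\delta)\mathrm{OPT}$. We have $\hat c^T(\hat x-x^*)\le0$. Using (8), the Cauchy–Schwarz inequality and (10), we obtain
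$$\delta\,\mathrm{OPT}\le(c^*-\hat c)^T(\hat x-x^*)\le\sqrt{\mathcal E\sum_Cw_Cd_C(\hat x)}\le\mathrm{OPT}\sqrt{\frac{72(6+\delta)}h}.$$
Thus $\delta^2/(6+\delta)\le\varepsilon^2/7\le\varepsilon^2/(6+\varepsilon)$. The function $v\mapsto v^2/(6+v)$ is increasing on $[0,\infty)$, so $\delta\le\varepsilon$. □

## 5 When (P) is the selection problem

Here $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$. Then $\tau=1$, and Proposition 1 gives the running time $2^{O(1/\varepsilon^2)}\,\mathrm{poly}$. We prove a matching conditional lower bound.

Gap-ETH [10,19] concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some fixed positive fraction, time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates at least that fraction of the clauses. Through the standard linear-size reductions to bounded-degree maximum cut [20], it implies the following statement, where $\mathrm{mc}(G)$ is the size of a maximum cut of $G$.

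**(MC)** *There are $\eta_0>0$ and an even integer $d$ for which no $2^{o(N)}$-time algorithm solves this problem: given a graph $G$ with $N$ vertices, edge set $E$ and maximum degree at most $d/2$, and an integer $0\le T\le|E|$, distinguish $\mathrm{mc}(G)\ge T$ from $\mathrm{mc}(G)\le T-\eta_0N$.*

**Proposition 2.** *Let (P) be the selection problem, and restrict (GMR) to nested focal sets.*

*(i) The problem is strongly NP-hard.*

*(ii) Under Gap-ETH, no algorithm finds a $(1+\varepsilon)$-approximate solution, for every given $\varepsilon$, in time $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$.*

Both parts use one construction. Let $V$ be a set of $2p$ items, let $D$ be a disjoint set of dummy items, and let $W_1,\dots,W_K\subseteq V$. We select $p$ items from $V\cup D$. Take either $(\alpha_r,\beta_r)=(2r,1)$ for all $r$, or $(\alpha_r,\beta_r)=(3^r,3^r)$ for all $r$. Put
$$l_i^r=-\alpha_r-\beta_r\mathbf 1[i\in W_r\cup D],\qquad u_i^r=\beta_r\mathbf 1[i\in D],\qquad m_r=\frac{B}{K\beta_r},$$
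where $B>0$ makes the masses sum to 1. The boxes are nested, since $\alpha_{r+1}>\alpha_r+\beta_r$ and $\beta_{r+1}\ge\beta_r$. Adding a common constant to all endpoints changes no regret, so the costs can also be made nonnegative.

**Lemma 3.** *For this instance,*
$$\frac{\mathrm{OPT}}B=\frac pK\sum_r\frac{\alpha_r}{\beta_r}+\min_{S\subseteq V,\ |S|=p}\ \frac1K\sum_r\min\{p,\ |D|+|W_r\cap S|\}. \tag{11}$$

*Proof.* Under $c^{r,x}$, selected items have nonnegative costs. There are at least $p$ unselected items, and their costs are negative. By (2),
$$R_r(x)=p\,\alpha_r+\beta_r\Big(|x\cap D|+\min\{p,\ |(W_r\cup D)\setminus x|\}\Big).$$
Replacing a selected dummy by an unselected item of $V$ decreases $|x\cap D|$ by 1 and increases the minimum by at most 1. So some optimal $x$ is contained in $V$. Taking $S=V\setminus x$ gives (11). □

For part (ii) we also need a standard consequence of the method of moments.

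**Lemma 4.** *For every $\eta>0$ there is an integer $\kappa$ with the following property. If $Z$ is a sum of $\nu\ge\kappa$ uniform $\pm1$ variables that are $\kappa$-wise independent, then $\big|\mathbb E|Z|-\sqrt{2\nu/\pi}\big|\le\eta\sqrt\nu$.*

*Proof.* Otherwise, for every $\kappa$ there is a counterexample $Z_\kappa$ with $\nu_\kappa\ge\kappa$ terms. Its first $\kappa$ moments equal those of a sum of independent signs. Hence every fixed moment of $Z_\kappa/\sqrt{\nu_\kappa}$ converges to that of a standard Gaussian, which implies convergence in distribution. The second moments are bounded, so the sequence is uniformly integrable. It follows that $\mathbb E|Z_\kappa|/\sqrt{\nu_\kappa}\to\sqrt{2/\pi}$, a contradiction. □

*Proof (Proof of Proposition 2).* (i) It is NP-complete to decide whether a graph on $2p$ vertices has a clique of size $p$. Let $V$ be its vertex set and $W_1,\dots,W_K$ its edges. Take $|D|=p-1$ and $(\alpha_r,\beta_r)=(2r,1)$. The $r$-th inner minimum in (11) equals $p-1$ if $W_r\subseteq V\setminus S$, and $p$ otherwise. So OPT determines the largest number of edges spanned by $p$ vertices. All numbers in the instance are polynomially bounded.

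(ii) Take an instance $(G,T)$ of (MC). Greedily color the edges of $G$ with colors from $\mathbb Z_d$, so that each color class is a matching. Let
$$V=V(G)\times\mathbb Z_d\times\{0,1\},\qquad p=dN,\qquad |D|=p/2.$$
Thus $V$ consists of $2d$ copies of $V(G)$.

For $j\in\mathbb Z_d$, define a perfect matching $J_j$ of $V$ as follows. For each $i\in\mathbb Z_d$, it contains the edges of color $i+j$ in the copies $(i,0)$ and $(i,1)$. It also contains the *twin edge* $\{(v,i,0),(v,i,1)\}$ for each vertex $v$ not covered by that color. Then $J_j$ consists of two copies of every edge of $G$ and $p-2|E|$ twin edges.

For $S\subseteq V$, let $\nu_j(S)$ be the number of edges of $J_j$ with exactly one endpoint in $S$. Each edge of each copy of $G$ lies in exactly one $J_j$, so
$$\frac1d\sum_j\nu_j(S)\le\nu^*:=2\,\mathrm{mc}(G)+p-2|E|.$$
Now let $S$ consist of one side of a maximum cut in the copies $(i,0)$ and of the other side in the copies $(i,1)$. Then $|S|=p$ and $\nu_j(S)=\nu^*$ for all $j$. By concavity of the square root,
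$$\max_{|S|=p}\ \frac1d\sum_j\sqrt{\nu_j(S)}=\sqrt{\nu^*}. \tag{12}$$

Let $\eta=\eta_0/(4d)$ and take $\kappa$ from Lemma 4. We may assume $p\ge\kappa/\eta^2$. For constant $\kappa$, one can construct in polynomial time a list $\Sigma$ of vectors in $\{\pm1\}^p$ whose uniformly random member has $\kappa$-wise independent uniform coordinates [2]. Number and orient the $p$ edges of each $J_j$. For each $(j,\sigma)\in\mathbb Z_d\times\Sigma$, form the set $W$ containing the head of the $k$-th edge of $J_j$ if $\sigma_k=1$, and its tail otherwise. Use these sets as $W_1,\dots,W_K$, with $(\alpha_r,\beta_r)=(3^r,3^r)$. The instance has length polynomial in $N$.

Fix $j$ and a set $S$ of size $p$, and let $\sigma$ be uniform in $\Sigma$. An edge inside $S$ contributes 1 to $|W\cap S|$, and the $k$-th edge contributes $(1\pm\sigma_k)/2$ if it is cut. Hence $|W\cap S|=(p+Z)/2$, where $Z$ is a sum of $\nu_j(S)$ uniform, $\kappa$-wise independent signs. Since $\mathbb EZ=0$,
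$$\mathbb E\min\{p,\ |D|+|W\cap S|\}=p-\tfrac14\mathbb E|Z|.$$
Moreover, $\mathbb E|Z|$ is within $\eta\sqrt p$ of $\sqrt{2\nu_j(S)/\pi}$. This follows from Lemma 4 if $\nu_j(S)\ge\kappa$, and otherwise both numbers lie in $[0,\sqrt\kappa]$. Combining this with (11) and (12) gives
$$\left|\frac{\mathrm{OPT}}B-\Big(2p-\frac14\sqrt{\frac{2\nu^*}\pi}\Big)\right|\le\frac{\eta\sqrt p}4. \tag{13}$$

Put $\nu_T=2T+p-2|E|\le p$. In the first case of (MC), $\nu^*\ge\nu_T$. In the second, $\nu^*\le\nu_T-2\eta_0N$, and therefore
$$\sqrt{\nu_T}-\sqrt{\nu^*}\ge\frac{\eta_0N}{\sqrt p}=4\eta\sqrt p.$$
By (13), the ranges of $\mathrm{OPT}/B$ in the two cases are separated by at least
$$\big(\sqrt{2/\pi}-\tfrac12\big)\eta\sqrt p>\tfrac14\eta\sqrt p.$$

Choose a rational $\varepsilon$ between $\eta/(20\sqrt p)$ and $\eta/(10\sqrt p)$. By (11), $\mathrm{OPT}/B\le2p$. So the value of a $(1+\varepsilon)$-approximate solution, computed by (2), gives $\mathrm{OPT}/B$ with a one-sided error of at most $\eta\sqrt p/5$. This distinguishes the two cases. Since $1/\varepsilon^2=\Theta(N)$, a running time of $2^{o(1/\varepsilon^2)}\,\mathrm{poly}$ would contradict (MC). □

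## 6 Beyond integral problems with few distinct columns

One might hope that (GMR) has an approximation scheme whenever (MR) is easy. This fails for a problem very close to selection.

A *multicycle* is a cycle whose edges are replaced by nonempty bundles $E_0,\dots,E_N$ of parallel edges. Its spanning trees are described by
$$\sum_ix_i=N,\qquad \sum_{i\in E_j}x_i\le1\quad(0\le j\le N).$$
The constraint sets form a laminar family, so the matrix is totally unimodular. Thus Assumption 1 holds, with $\tau=N+1$.

**Proposition 3.** *Let (P) be the spanning tree problem on multicycles.*

*(i) Problem (MR) is solvable in polynomial time.*

*(ii) It is NP-hard to approximate (GMR) within any constant factor smaller than $19/18$.*

*(iii) Under Gap-ETH, there is a fixed $\varepsilon>0$ for which (GMR) cannot be approximated within $1+\varepsilon$ in time $2^{o(\tau)}\,\mathrm{poly}$.*

*Proof.* (i) Let $f_j(x)$ be the least cost in $E_j$ under $c^{1,x}$. It depends only on $x\cap E_j$. A minimum spanning tree omits a bundle with the largest $f_j(x)$, so
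$$R_1(x)=(u^1)^Tx-\sum_jf_j(x)+\max_jf_j(x).$$
Enumerate the bundle omitted by $x$ and a number $\theta$ among the $2n$ interval endpoints. Minimizing $(u^1)^Tx-\sum_jf_j(x)+\theta$, subject to $f_j(x)\le\theta$ for all $j$, splits into independent choices in the bundles. The best solution found is optimal.

(ii) and (iii). Consider a system of linear equations modulo 2 in variables $z_1,\dots,z_N$, each equation involving exactly $k\ge2$ variables. Let $E_0=\{e_0\}$ and $E_j=\{e_{j,0},e_{j,1}\}$ for $j\ge1$. For each equation and each of the $2^{k-1}$ satisfying assignments $\alpha$ of its variables, create one box:

- the edge $e_0$ has the interval $[0,2k]$;
- if $z_j$ occurs in the equation, then $e_{j,\alpha_j}$ has $[1,1]$ and $e_{j,1-\alpha_j}$ has $[0,1]$;
- every other edge has $[0,0]$.

All boxes have the same mass. In every box, a tree containing $e_0$ has maximal regret at least $k$, and a tree avoiding it has maximal regret at most $k$. We may therefore restrict attention to trees avoiding $e_0$. These correspond to assignments $z$, through the choice of the edges $e_{j,z_j}$.

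Suppose that $z$ disagrees with $\alpha$ in $\rho$ variables. In the worst-case scenario of that box, the tree costs $k$. Exactly $\rho$ bundles have least cost 1, and the others have least cost 0. The regret is
$$k-(\rho-1)^+=k+1-\rho-\mathbf 1[\rho=0].$$
The average of $\rho$ over the satisfying assignments of an equation is $k/2$. If $\phi$ is the largest fraction of equations that can be satisfied simultaneously, it follows that
$$\mathrm{OPT}=1+\frac k2-\frac{\phi}{2^{k-1}}. \tag{14}$$

For $k=3$ and every small $\eta>0$, it is NP-hard to distinguish $\phi\ge1-\eta$ from $\phi\le1/2+\eta$ [14]. By (14), these cases give $\mathrm{OPT}\le9/4+\eta/4$ and $\mathrm{OPT}\ge19/8-\eta/4$, respectively. This proves (ii).

For (iii), take an instance of (MC), with one equation $z_v+z_w=1$ for each edge $\{v,w\}$. Then $\mathrm{OPT}=2-\mathrm{mc}(G)/(2|E|)\le2$. Since $|E|\le dN/4$, the two cases are separated by at least $2\eta_0/d$. Any fixed $\varepsilon<\eta_0/d$ suffices to distinguish them, and $\tau=N+1$. □

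Assumption 1 is also needed. Consider the problem of choosing either $p$ ordinary items or one outside option:
$$\mathcal X=\Big\{x\in\{0,1\}^{n+1}: p\,x_0+\sum_{i=1}^nx_i=p\Big\}. \tag{15}$$
Here $\tau\le2$ and (P) is solved by sorting, but the relaxation is in general not integral.

**Proposition 4.** *For the feasible sets (15), it is NP-hard to approximate (GMR) within any constant factor smaller than $1+1/e$.*

*Proof.* We use Feige's theorem on maximum coverage [11], in its form with sets of equal size (see also [13]). The input is an integer $k$ and subsets $S_1,\dots,S_n$ of a finite set $U$, all of size $|U|/k$. For every small $\eta>0$, it is NP-hard to distinguish the case where some $k$ of the sets partition $U$ from the case where any $k$ of them cover at most $(1-1/e+\eta)|U|$ elements.

By duplicating the sets we may assume $n\ge2k$. Put $p=n-k\ge k$. For each $v\in U$, create a box of mass $1/|U|$. In it, item 0 has the interval $[-1,2]$, and item $i\ge1$ has $[-1,0]$ if $v\in S_i$ and $[0,0]$ otherwise.

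The outside option has maximal regret at least 2 in every box. Any other solution $x$ leaves exactly $k$ sets unselected. Let $\rho_v\le k\le p$ be the number of these sets that contain $v$. In the worst-case scenario of the box of $v$, the solution $x$ costs 0, the outside option costs $-1$, and the best $p$ ordinary items cost $-\rho_v$. The regret is therefore
$$\max(1,\rho_v)=\rho_v+\mathbf 1[\rho_v=0].$$
The average of $\rho_v$ over $U$ is 1. Hence $\overline R(x)$ equals 1 plus the fraction of $U$ not covered by the unselected sets. This gives $\mathrm{OPT}=1$ in the first case and $\mathrm{OPT}\ge1+1/e-\eta$ in the second. □

## 7 Conclusion

For 0-1 problems with an integral relaxation and boundedly many distinct constraint columns, the factor 2 of [23] can be replaced by $1+\varepsilon$, however many boxes the belief function lists. For selection, exact optimization is strongly NP-hard even under a possibility distribution, and the exponent $1/\varepsilon^2$ is optimal under Gap-ETH. Under the same hypothesis, and for small fixed $\varepsilon$, the dependence on $\tau$ is optimal up to a logarithmic factor in the exponent.

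These two lower bounds are separate, and we have not shown that the product $\tau/\varepsilon^2$ is necessary. The constants in the scheme are also too large for direct use, so it remains to be seen how short the list (7) can be made in practice.
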